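# Sharp Accuracy and Step-Size Conditions for Infeasibility Detection by the Extrapolated Proportional-Integral Projected Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extrapolated proportional-integral projected gradient method (xPIPG) detects infeasibility of a conic problem through the limit of the differences of its iterates. The existing guarantee needs exact projections, and step sizes that make the iteration an averaged operator. We determine how far both requirements can be relaxed. The guarantee survives errors of size $o(1/\sqrt j)$ at iteration $j$, which need not be summable or even square summable, and it fails for every other nonincreasing tolerance sequence. The admissible step sizes are exactly those satisfying one matrix inequality. We also show how exact iterates certify weak infeasibility.

## I. Introduction

We study conic optimization problems of the form

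$$\text{minimize}\quad f(z):=\tfrac12z^\top Pz+q^\top z\quad\text{subject to}\quad Hz-g\in\mathbb K,\ \ z\in\mathbb D,\tag{1}$$

with $P\succeq0$, a closed convex cone $\mathbb K\subseteq\mathbb R^m$, and a closed convex set $\mathbb D\subseteq\mathbb R^n$.

When (1) has no solution, a solver should supply evidence. A vector $\overline w$ is a *proof of primal infeasibility* if

$$\inf_{z\in\mathbb D}\langle Hz-g,\overline w\rangle>\sup_{y\in\mathbb K}\langle y,\overline w\rangle,\tag{2}$$

and a vector $\overline z$ is a *proof of dual infeasibility* if

$$\overline z\in\operatorname{rec}\mathbb D,\quad P\overline z=0,\quad H\overline z\in\mathbb K,\quad\langle q,\overline z\rangle<0.\tag{3}$$

Yu, Elango, Açıkmeşe, and Topcu [1] obtain such proofs from xPIPG, a relaxed Condat–Vũ iteration [2], [3] with step sizes $\alpha,\beta$ and relaxation parameter $\rho\in(0,2)$. Their main theorem assumes exact computation and

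$$\alpha(\|P\|+\beta\|H\|^2)<1.\tag{4}$$

It states that the differences of successive iterates converge, that a nonzero limit proves infeasibility, and that the optimality residuals vanish otherwise. Like the results for related methods [5]–[9], it rests on the asymptotics of nonexpansive operators [4].

The standard requirement for inexact splitting methods is that the errors be summable [10]. Infeasible problems are treated with inexact steps in [11] and, under summability, in [12]. The closest result beyond summability that we know is due to Bravo, Cominetti, and Pavez-Signé [13]. For *bounded* inexact Krasnosel'skii–Mann iterations, their estimate makes the residual vanish under errors $O(j^{-a})$ with $a>1/2$. On an infeasible problem, however, the iterates are unbounded.

Step sizes beyond (4) have been studied for problems with a saddle point. For $P=0$ and $\rho=1$, the tight bound is $\alpha\beta\|H\|^2<4/3$ [14], [15]. Larger steps are obtained in [16] by also changing the point at which the dual update is evaluated.

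We strengthen [1, Thm. 1] in three ways.

1. Its conclusions hold under errors $o(1/\sqrt j)$. Among nonincreasing tolerances, this condition is necessary.
2. At the same time, (4) can be replaced by $2\rho\alpha P+\rho(4-\rho)\alpha\beta H^\top H\prec4I$. This condition is necessary for every fixed pair $(P,H)$.
3. If $P\succ0$ or $f=0$, exact iterates certify every infeasible instance, including those for which no vector satisfies (2).

Since averagedness is not available, we use multipliers of Zames–Falb type [17], which were brought to the analysis of optimization algorithms in [18]. We choose them so that no reference solution is needed.

## II. Notation and preliminaries

For a closed convex set $\mathbb D$, we write $\pi_{\mathbb D}$ for the projection, $N_{\mathbb D}$ for the normal cone, and $\operatorname{rec}\mathbb D$ for the recession cone. The barrier cone $\operatorname{bar}\mathbb D$ consists of the vectors $a$ with $\sup_{z\in\mathbb D}\langle a,z\rangle<\infty$. The polar of $\mathbb K$ is $\mathbb K^\circ$. A vector $x\in\mathbb R^{n+m}$ has blocks $x^z$ and $x^w$. For a sequence, $\Delta x_k=x_{k+1}-x_k$.

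Define

$$\mathbb S=\{Hz-g-y\mid z\in\mathbb D,\ y\in\mathbb K\},\qquad\mathbb V=\{z\in\operatorname{rec}\mathbb D\mid Pz=0,\ Hz\in\mathbb K\}.\tag{5}$$

Problem (1) is feasible exactly when $0\in\mathbb S$. Since $(\operatorname{bar}\mathbb D)^\circ=\operatorname{rec}\mathbb D$ [19, Cor. 14.2.1], the cone $\mathbb V^\circ$ is the closure of $\operatorname{ran}P+H^\top\mathbb K^\circ+\operatorname{bar}\mathbb D$. Moreau's decomposition therefore gives

$$\|\pi_{\mathbb V}[-q]\|=\inf\{\|q+Pz'+H^\top w+a\|\mid z'\in\mathbb R^n,\ w\in\mathbb K^\circ,\ a\in\operatorname{bar}\mathbb D\}.\tag{6}$$

We also need an elementary fact.

**Lemma 1.** *If $(x_k)$ is bounded and $\Delta^2x_k\to0$, then $\Delta x_k\to0$.*

*Proof.* For each fixed $l$, we have $x_{k+l}-x_k-l\Delta x_k\to0$. Hence $\limsup\|\Delta x_k\|\le2\sup_k\|x_k\|/l$. ∎

## III. Inexact extrapolated proportional-integral projected gradient method

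**Algorithm 1 (inexact xPIPG).** Given $\xi^0,\eta^0$ and tolerances $\epsilon_j\ge0$, repeat for $j=0,1,\dots$:

1. Choose any $z^{j+1}$ within distance $\epsilon_j$ of $\pi_{\mathbb D}[\xi^j-\alpha(P\xi^j+q+H^\top\eta^j)]$.
2. Choose any $w^{j+1}$ within distance $\epsilon_j$ of $\pi_{\mathbb K^\circ}[\eta^j+\beta(H(2z^{j+1}-\xi^j)-g)]$.
3. Set $(\xi^{j+1},\eta^{j+1})=(1-\rho)(\xi^j,\eta^j)+\rho(z^{j+1},w^{j+1})$.

The choice $\epsilon_j=0$ gives the iteration of [1]. Because projections are nonexpansive, the model also covers absolute errors in the matrix-vector products.

**Assumption 1.** The matrix $P$ is symmetric positive semidefinite. The set $\mathbb D$ and the cone $\mathbb K$ are nonempty, closed, and convex.

**Assumption 2.** We have $\alpha,\beta>0$, $\rho\in(0,2)$, and

$$2\rho\alpha P+\rho(4-\rho)\alpha\beta H^\top H\prec4I.\tag{7}$$

**Assumption 3.** The tolerances satisfy

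$$\lim_{k\to\infty}\sum_{j=k}^{2k}\epsilon_j^2=0.\tag{8}$$

**Remark 1.** Condition (4) implies (7), and any $\alpha,\beta$ satisfy (7) once $\rho$ is small enough. Condition (8) holds if $\sum_j\epsilon_j^2<\infty$ or if $\epsilon_j=o(1/\sqrt j)$. For nonincreasing tolerances it is equivalent to the latter.

All proofs use the normalization $\alpha=\beta=1$. To obtain it, divide the primal variables by $\sqrt\alpha$ and the dual variables by $\sqrt\beta$. This replaces $(P,q,H,g,\mathbb D)$ by $(\alpha P,\sqrt\alpha q,\sqrt{\alpha\beta}H,\sqrt\beta g,\mathbb D/\sqrt\alpha)$ and changes the errors by constant factors. In normalized variables, put

$$M=\begin{bmatrix}I-P&-H^\top\\-H&I\end{bmatrix},\qquad A=\begin{bmatrix}P&H^\top\\-H&0\end{bmatrix}.\tag{9}$$

Under (7), the matrix $M$ may be indefinite.

For $\zeta=(\xi,\eta)$, let $y(\zeta)=(z,w)$ be the error-free output of steps 1 and 2. Let $r(\zeta)=y(\zeta)-\zeta$ and $T\zeta=\zeta+\rho r(\zeta)$. The optimality conditions of the two projections read

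$$s(\zeta)=(a,b):=-Mr(\zeta)-Ay(\zeta)-(q,g)\in N_{\mathbb D}(z)\times N_{\mathbb K^\circ}(w).\tag{10}$$

Explicitly, $a=-r^z-P\xi-q-H^\top\eta$ and $b=-r^w+H(\xi+2r^z)-g$.

A subscript $k$ denotes evaluation at $\zeta_k=(\xi^k,\eta^k)$. Then $(z^{k+1},w^{k+1})=y_k+e_k$ with $\|e_k\|=O(\epsilon_k)$, and

$$\Delta\zeta_k=\rho(r_k+e_k),\tag{11}$$

$$\Delta y_k=\Delta r_k+\rho(r_k+e_k),\qquad\Delta s_k=-M\Delta r_k-A\Delta y_k.\tag{12}$$

Suppose that $e_k\to0$. Since $|1-\rho|<1$, the first relation in (12) shows that the differences of $(z^k,w^k)$ converge to a vector $\rho v$ if and only if $r_k\to v$.

The next estimate takes the place of averagedness.

**Lemma 2.** *Under Assumptions 1 and 2, there is a constant $C$, depending only on $\rho$ and the normalized $P,H$, such that for arbitrary errors and all $k$,*

$$\|r_k\|^2+\sum_{j<k}\|\Delta r_j\|^2\le C\Big(\|r_0\|^2+\sum_{j<k}\|e_j\|^2\Big).\tag{13}$$

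*Proof.* See Appendix A. ∎

We state the main result in the original variables.

**Theorem 1.** *Under Assumptions 1–3, every run of Algorithm 1 satisfies*

$$z^{j+1}-z^j\to\overline z:=\rho\alpha\,\pi_{\mathbb V}[-q],\qquad w^{j+1}-w^j\to\overline w:=\rho\beta\,\pi_{\operatorname{cl}\mathbb S}[0].\tag{14}$$

*Moreover, $\overline z\in\mathbb V$, $\overline w\in\mathbb K^\circ$, and*

$$\inf_{z\in\mathbb D}\langle Hz-g,\overline w\rangle=\sup_{y\in\mathbb K}\langle y,\overline w\rangle+\frac{\|\overline w\|^2}{\rho\beta},\qquad\langle q,\overline z\rangle=-\frac{\|\overline z\|^2}{\rho\alpha}.\tag{15}$$

*If $\overline z=0$ and $\overline w=0$, then the error-free outputs $(z_j,w_j)=(z^{j+1},w^{j+1})+O(\epsilon_j)$ satisfy*

$$\operatorname{dist}\big(Hz_j-g,N_{\mathbb K^\circ}(w_j)\big)\to0,\qquad\operatorname{dist}\big(-Pz_j-q-H^\top w_j,N_{\mathbb D}(z_j)\big)\to0.\tag{16}$$

*Proof.* See Appendix B. ∎

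With $\epsilon_j=0$ and (4), this recovers [1, Thm. 1]. By (14), $\overline w\ne0$ exactly when a proof (2) exists, and $\overline z\ne0$ exactly when a proof (3) exists. Descriptions of the limit of this kind are known for exact nonexpansive iterations [6], [8], [9].

A *weakly infeasible* problem, one with $0\in\operatorname{cl}\mathbb S\setminus\mathbb S$, has $\overline w=0$. Such problems can be recognized from the divergence of a splitting method [20], but certifying them can take several vectors, as in facial reduction [21]. These vectors can be read from one run.

Let $\Sigma_k=w^1+\dots+w^k$. Given $\overline w_1,\dots,\overline w_{i-1}$, project $\Sigma_k$ onto their orthogonal complement. Stop if the projections are bounded along the current subsequence. Otherwise, pass to a subsequence on which their norms tend to infinity and their directions converge, and call the limit $\overline w_i$. The vectors are orthonormal, so there are $p\le m$ of them. This decomposition of a divergent sequence is the one used in [22].

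**Corollary 1.** *Let Assumptions 1 and 2 hold and let $\epsilon_j=0$. Suppose that (1) is infeasible, and that $P\succ0$ or $f=0$. Then for every $c\in\mathbb S$, the list $\langle c,\overline w_1\rangle,\dots,\langle c,\overline w_p\rangle$ has a nonzero entry, and its first nonzero entry is positive. In particular, these vectors prove that $0\notin\mathbb S$.*

*Proof.* See Appendix C. ∎

## IV. Examples showing sharpness

**Theorem 2.** *Let $\alpha,\beta>0$ and $\rho\in(0,2)$.*

*(i) If $P\succeq0$ and $H$ violate (7), then there are $q,g,\mathbb D,\mathbb K$ and an exact run whose differences do not converge.*

*(ii) There is an instance with $n=4$, $m=2$, $P=0$, and $\alpha\beta\|H\|^2=1/4$ with the following property. For every nonincreasing tolerance sequence that is not $o(1/\sqrt j)$, Algorithm 1 has a run whose differences do not converge.*

We prove the two parts in normalized variables.

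### A. Step sizes

Take $q=0$, $g=0$, $\mathbb D=\mathbb R^n$, and $\mathbb K=\{0\}$. The matrix $I-(1-t)P-(1-t^2)H^\top H$ equals $I$ at $t=1$ and is not positive definite at $t=1-\rho/2$. It therefore has a null vector $x\ne0$ for some $t\in[1-\rho/2,1)$.

For $\zeta_0=(x,(1+t)Hx)$, substitution gives

$$y(\zeta_0)=-\frac t{1-t}\zeta_0,\qquad T\zeta_0=\Big(1-\frac\rho{1-t}\Big)\zeta_0.$$

The map $T$ is linear and the last factor is at most $-1$. This proves (i). ∎

### B. Tolerances

Write $z=(x_1,x_2,x_3,x_4)$ and $\eta=(\eta',\eta'')$. Let $\mathbb D$ be the closed convex hull of the segments

$$\mathbb F_i=\{(2^it,\ t,\ 2^i,\ 2^{-i})\mid|t|\le1\},\qquad i=0,1,\dots$$

Take $f(z)=x_3$, $Hz-g=\frac12(x_2,x_4+1)$, and $\mathbb K=\{0\}$. By Theorem 1, every exact run has $r_k\to v=(0,0,0,0,0,\frac12)$. Here $M\succ0$, and $T$ is nonexpansive in the $M$-norm [1, Lem. 2]. We show that each segment supports a slow rotation, which small errors can excite.

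*Normals to the segments.* Fix $i$ and put $\theta=2^{-i}$. The linear function $x_3+\Lambda x_4+\omega(x_2-\theta x_1)$ is constant on $\mathbb F_i$. At the point of $\mathbb F_j$ with parameter $t$, it exceeds that constant by

$$(d-1)\big[2^i(1-\Lambda4^{-i}/d)-\omega t\big],\qquad d=2^{j-i}.$$

Hence $\mathbb F_i$ minimizes it over $\mathbb D$ whenever

$$\tfrac34\le\Lambda4^{-i}\le\tfrac32,\qquad|\omega|\le2^{i-2}.\tag{17}$$

If $\omega=0$ and $\Lambda$ is interior to this range, every minimizer must also minimize at both endpoint values of $\Lambda$. It therefore has $(x_3,x_4)=(2^i,2^{-i})$.

*The exact run from the origin.* By symmetry, the coordinates $x_1,x_2,\eta'$ vanish along $T^k0$. At time $k_i=\lceil4^{i+1}/\rho\rceil$, the last coordinate is $\eta''_i=2\cdot4^i(1+o(1))$. The normal in (10) is then $a=(0,0,-1,-\eta_i''/2)+o(1)$, with its first two entries exactly zero. The preceding paragraph gives

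$$T^{k_i}0=(0,0,2^i,2^{-i},0,\eta_i'')+o(1).$$

*A rotating exact run.* Consider a state $(x,\theta x,2^i,2^{-i},\eta',\eta'')$, and put $\omega=\eta'/(2+2\theta^2)$ and $\Lambda=\eta''/2$. The point projected in step 1 is

$$z+(\theta\omega,-\omega,-1,-\Lambda),\qquad z=(x-\theta\omega,\ \theta(x-\theta\omega),\ 2^i,\ 2^{-i}).$$

As long as $z\in\mathbb F_i$ and (17) holds, its projection is $z$. Then $T$ preserves the form of the state and acts by

$$x\mapsto x-\rho\theta\omega,\qquad\eta'\mapsto\eta'+\rho(\theta x/2-\theta^2\omega),\qquad\eta''\mapsto\eta''+\rho(1+\theta)/2.$$

Thus $(x,\eta')$ moves by $\frac{\rho\theta}2(-\eta',x)+O(\theta^2\|(x,\eta')\|)$, and its norm changes by a factor $1+O(\theta^2)$. The value of $\Lambda$ increases by at most one.

Start from $\tilde\zeta=(\gamma2^i,\gamma,2^i,2^{-i},0,\eta_i'')$ and take $L=4^{i-1}$ steps. Since $\theta^2L=1/4$, the norm of $(x,\eta')$ stays within constant factors of $\gamma2^i$. For small fixed $\gamma>0$ and large $i$, the conditions $z\in\mathbb F_i$ and (17) therefore persist. It follows that

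$$\|r(T^L\tilde\zeta)-v\|\ge c\gamma,$$

where $c>0$ does not depend on $i$ or $\gamma$.

*Steering by errors.* The tolerances are nonincreasing, $\limsup\sqrt j\,\epsilon_j>0$, and $k_i+L$ is of order $4^i$. So there are $c'>0$ and infinitely many $i$ such that $\epsilon_j\ge c'2^{-i}$ for all $j\le k_i+L$.

Suppose a finite part of the run has been chosen, and continue it exactly. The continuation stays at bounded distance from $T^k0$, and its residual tends to $v$. For a sufficiently large $i$ as above, its state $\zeta$ at time $k_i$ satisfies $\|\zeta-\tilde\zeta\|\le2\gamma2^i$ and $\|r(\zeta)-v\|\le c\gamma/2$. Set

$$\zeta_{k_i+l}=T^l\Big(\zeta+\frac lL(\tilde\zeta-\zeta)\Big),\qquad0\le l\le L.$$

By nonexpansiveness, the errors in (11) on this interval are at most $C\gamma2^{-i}$, with $C$ depending only on $\rho$. Fix $\gamma$ so that $C\gamma\le c'/2$. Then $\|e_k\|\le\epsilon_k/2$, which Algorithm 1 permits because $\|H\|=1/2$.

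At time $k_i+L$ we have $\|r_k-v\|\ge c\gamma$. Repeating the construction gives a run in which $e_k\to0$ but $r_k$ does not converge. By (12), the differences do not converge. This proves (ii). ∎

## V. Conclusions

We found the exact step-size region in which xPIPG detects infeasibility through its differences, and the exact accuracy it needs among nonincreasing tolerance sequences.

The results are asymptotic. The certificate of Corollary 1 is obtained along a subsequence and assumes exact steps, so turning it into a finite numerical test remains open.

## Appendix A. Proof of Lemma 2

In this appendix, constants depend only on $P,H,\rho$, and $\mathbb K^\circ$ may be replaced by any nonempty closed convex set. Put

$$Q(x)=\langle x,Mx\rangle,\qquad B(x)=\|x\|^2-Q(x)=\langle x^z,Px^z\rangle+2\langle Hx^z,x^w\rangle.$$

For all vectors $d,h$,

$$Q(d+\rho h)=Q(d)+2\rho\langle Mh,d+h\rangle-\rho(2-\rho)Q(h).\tag{18}$$

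**Lemma 3.** *For any $\zeta,\zeta'$, the vectors $d=\zeta-\zeta'$ and $h=r(\zeta)-r(\zeta')$ satisfy*

$$\langle Mh,d+h\rangle\le0,\qquad|B(d)|\le C\|h\|(\|d\|+\|h\|).\tag{19}$$

*Proof.* Monotonicity of the normal cones in (10) gives $\langle Mh+A(d+h),d+h\rangle\le0$. The first claim follows because $\langle Ax,x\rangle\ge0$. Taken separately, the two blocks give

$$\langle h^z+Pd^z+H^\top d^w,d^z+h^z\rangle\le0,\qquad\langle h^w-H(d^z+2h^z),d^w+h^w\rangle\le0.$$

So both $\langle d^z,Pd^z\rangle+\langle Hd^z,d^w\rangle$ and $-\langle Hd^z,d^w\rangle$ are at most $C\|h\|(\|d\|+\|h\|)$. Since $P\succeq0$, the second claim follows. ∎

**Lemma 4.** *Under Assumption 2, there are absolutely summable real sequences $(p_i)_{i\in\mathbb Z}$ and $(p_i')_{i\in\mathbb Z}$ with the following properties. For arbitrary vectors $y_k=(z_k,w_k)$ and $s_k=(a_k,b_k)$, $0\le k\le N$, define*

$$J=\sum_{0\le j,k<N}\big(p_{j-k}\langle\Delta a_k,\Delta z_j\rangle+p'_{j-k}\langle\Delta b_k,\Delta w_j\rangle\big).$$

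*(a) If $\langle a_k,z_k-z_j\rangle\ge0$ and $\langle b_k,w_k-w_j\rangle\ge0$ for all $j,k$, then $J\ge0$.*

*(b) If vectors $r_k,e_k$ satisfy (12) for $0\le k<N$, then*

$$\sum_{k<N}\|\Delta r_k\|^2\le C\Big(\|r_0\|^2+\|r_N\|^2+\sum_{k<N}\|e_k\|^2+\max\{-J,0\}\Big).$$

*Proof.* Let $\kappa=1-\rho/2$, $\sigma=\max\{1-\rho,0\}$, and $\theta=\kappa(1+\sigma)/\rho$. On the circle $|\lambda|=1$, define

$$\nu=|1-\lambda|^2,\qquad\chi=\frac1{1-\sigma\bar\lambda},\qquad\mu=1+\theta\nu\chi.$$

Choose $t\in(\sigma,1)$ so close to $1$ that $\delta:=(1-t)^2/t$ satisfies $\theta\delta\le1-\sigma/t$. Define the sequences by

$$\sum_ip_i\lambda^i=\frac\mu{\nu+\delta},\qquad\sum_ip_i'\lambda^i=\frac1{\nu+\delta}.$$

All filters in this proof are rational with no pole on the circle, so their coefficients decay exponentially. Extend $y,s,r$ to $\mathbb Z$ by repeating their first and last values.

*Part (a).* Let $\Gamma=\delta/(\nu+\delta)=\frac{1-t}{1+t}\sum_it^{|i|}\lambda^i$. Then

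$$\frac\nu{\nu+\delta}=1-\Gamma,\qquad\frac{\nu\mu}{\nu+\delta}=1+\theta\nu\chi-\theta\delta\chi-\Gamma(1-\theta\delta\chi).$$

Both functions have nonpositive coefficients at every nonzero power of $\lambda$. For the second, this follows from three observations:

- The nonconstant coefficients of $\nu\chi$ are $-1$ at $\lambda$ and $-(1-\sigma)^2\sigma^{i-1}$ at $\lambda^{-i}$, $i\ge1$.
- The coefficients of $\chi$ are nonnegative.
- Each coefficient of $\Gamma\chi$ is at most $(1-\sigma/t)^{-1}$ times the corresponding coefficient of $\Gamma$.

Both functions vanish at $\lambda=1$, so each has the form $\sum_{i\ne0}c_i(1-\lambda^i)$ with $c_i\ge0$. With $x_k=\sum_ip_i\Delta z_{k+i}$, summation by parts gives

$$\sum_k\langle\Delta a_k,x_k\rangle=\sum_k\langle a_k,x_{k-1}-x_k\rangle=\sum_k\sum_{i\ne0}c_i\langle a_k,z_k-z_{k+i}\rangle\ge0.$$

The dual block is treated in the same way.

*A frequency inequality.* Put $d=\lambda-1+\rho$, $\phi=\rho/d$, and $\psi=1-\phi$. Also put

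$$\tau=\operatorname{Re}\psi=\frac{\kappa\nu}{|d|^2},\qquad c_\nu=1+\frac{\kappa\nu}\rho,\qquad\gamma=1-\frac{1+\sigma}2\chi d.$$

Then $\mu\bar\phi-1-\psi=-2\tau\gamma$. We claim that

$$\operatorname{Re}(\bar\mu\psi)=\tau c_\nu,\qquad\operatorname{Re}(\bar\mu\phi)\ge-(1-\kappa)\tau c_\nu,\qquad|\gamma|^2\le(1-\kappa^2)c_\nu.\tag{20}$$

Note that $\phi+(1-\kappa)\psi=\rho(1+\lambda)/(2d)$ has nonnegative real part.

If $\rho\ge1$, then $\mu=c_\nu$ is real and positive, which gives the first two claims. In this case $|\gamma|^2=\kappa^2+\kappa\nu/2+\nu/4$ and $\kappa\le1/2$.

If $\rho<1$, then $\chi=\lambda/d$ and $\theta=2\kappa^2/\rho$. The first two claims follow from

$$\bar\chi\psi=\frac{1-\bar\lambda}{|d|^2},\qquad\bar\chi\,\frac{1+\lambda}d=\frac{1+\bar\lambda}{|d|^2}.$$

In this case $|\gamma|^2=|1-\kappa\lambda|^2=(1-\kappa)^2+\kappa\nu$.

In both cases, the two sides of the third claim are affine in $\nu\in[0,4]$. The inequality holds at $\nu=0$, and both sides equal $(1+\kappa)^2$ at $\nu=4$. This proves (20).

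By (7), $\Omega=I-(1-\kappa)P-(1-\kappa^2)H^\top H$ is positive definite. For a complex vector $u=(x,x')$, (20) gives

$$\begin{aligned}&\operatorname{Re}\big[(\mu x,x')^*(\psi M+A)u\big]\\&\quad=\tau c_\nu\|x\|^2+\operatorname{Re}(\bar\mu\phi)\,x^*Px+\tau\|x'\|^2-2\tau\operatorname{Re}(\gamma\,x'^*Hx)\\&\quad\ge\tau\big[c_\nu x^*\Omega x+(\|x'\|-|\gamma|\|Hx\|)^2\big]\ \ge\ c\,\nu\|u\|^2\end{aligned}\tag{21}$$

for some $c>0$. The last step uses $c_\nu\ge1$, $|\gamma|\le2$, and $\tau\ge\kappa\nu/4$.

*Part (b).* Set $e_k=-r_0$ for $k<0$ and $e_k=-r_N$ for $k\ge N$, so that (12) holds on $\mathbb Z$. Let

$$u=\Delta y,\qquad U^2=\sum_{k\in\mathbb Z}\|\Delta u_k\|^2,\qquad E^2=\|r_0\|^2+\|r_N\|^2+\sum_{k=0}^{N-1}\|e_k\|^2.$$

The sequences $u,\Delta r,\Delta s,\Delta e$ have finite support. With $\hat x=\sum_kx_k\lambda^{-k}$, (12) gives

$$\widehat{\Delta r}=\psi\hat u-\phi\widehat{\Delta e},\qquad\widehat{\Delta s}=-(\psi M+A)\hat u+\phi M\widehat{\Delta e}.$$

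Since $|\psi|\le C|\lambda-1|$, the first identity yields $\sum_k\|\Delta r_k\|^2\le C(U^2+E^2)$.

Let $\Pi=\operatorname{diag}(\mu I,I)/(\nu+\delta)$, and define $x$ by $\hat x=\bar\phi M\Pi\hat u$. By Parseval's identity, $J$ is the mean of $\operatorname{Re}[(\Pi\hat u)^*\widehat{\Delta s}]$ over the circle. Thus (21) gives

$$\begin{aligned}J+\frac c{4+\delta}U^2&\le\sum_k\langle\Delta e_k,x_k\rangle\\&=\langle r_0,x_{-1}\rangle-\langle r_N,x_{N-1}\rangle-\sum_{k=0}^{N-1}\langle e_k,\Delta x_{k-1}\rangle.\end{aligned}$$

Because $u_{-1}=u_N=0$, we have $\|u_k\|\le U\min\{|k+1|,|k-N|\}^{1/2}$. Exponential decay of the filter then gives $\|x_{-1}\|+\|x_{N-1}\|\le CU$. Also $\sum_k\|\Delta x_k\|^2\le CU^2$.

The right side is therefore at most $CEU$. Hence $U^2\le C(E^2+\max\{-J,0\})$, which proves (b). ∎

*Proof of Lemma 2.* Put $\omega_j=\|\Delta r_j\|+\|e_j\|$. Applying (19) with $d=\rho(r_j+e_j)$ and $h=\Delta r_j$ shows that every run satisfies

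$$Q(r_{j+1})\le Q(r_j)+C\omega_j^2,\qquad|B(r_j)|\le C\omega_j(\|r_j\|+\omega_j).\tag{22}$$

Fix $k$. Intersect $\mathbb D$ and $\mathbb K^\circ$ with closed balls containing $z_0,\dots,z_k$ and $w_0,\dots,w_k$, and set $e_j=0$ for $j\ge k$. This leaves $r_0,\dots,r_k$ unchanged.

In the modified run $y_j$ is bounded. Since $|1-\rho|<1$, so are $\zeta_j$ and $r_j$. By (10) and Lemma 4, $\sum_j\|\Delta r_j\|^2<\infty$. Lemma 1, applied to $\zeta_j$, now gives $r_j\to0$. Letting $N\to\infty$ in Lemma 4(b), we obtain

$$\sum_{j\ge0}\omega_j^2\le C\Big(\|r_0\|^2+\sum_{j<k}\|e_j\|^2\Big).$$

The constant does not depend on the balls. Together with (22) and $\|r_k\|^2=Q(r_k)+B(r_k)$, this proves (13). ∎

## Appendix B. Proof of Theorem 1

Constants may now depend on the instance and the run. Summing (8) over dyadic blocks gives

$$e_k\to0,\qquad\sum_{j\le k}\|e_j\|=o(\sqrt k),\qquad\sum_{j\le k}\|e_j\|^2=O(\log k).$$

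By Lemma 2, there is $R=R(k)=O(\sqrt{\log k})$ such that

$$\max_{j\le3k}\|r_j\|\le R,\qquad\sum_{j\le3k}\omega_j^2\le R^2.\tag{23}$$

Let $v=(\pi_{\mathbb V}[-q],\pi_{\operatorname{cl}\mathbb S}[0])$. We prove in four steps that $r_k\to v$.

**Step 1: properties of $v$.** The definitions of the two projections give $\langle q,v^z\rangle=-\|v^z\|^2$ and $\inf_{c\in\mathbb S}\langle c,v^w\rangle=\|v^w\|^2$. Since $\mathbb K$ is a cone, it follows that $v^w\in\mathbb K^\circ$ and $\inf_{z\in\mathbb D}\langle Hz-g,v^w\rangle=\|v^w\|^2$. This proves (15).

The last infimum is finite and $v^z\in\operatorname{rec}\mathbb D$, so $\langle Hv^z,v^w\rangle\ge0$. The reverse inequality holds because $Hv^z\in\mathbb K$. Hence $\langle Hv^z,v^w\rangle=0$ and $Q(v)=\|v\|^2$. Now (10) gives

$$\langle M(r_k-v),v\rangle=\big[\langle Hz_k-g,v^w\rangle-\|v^w\|^2\big]+\langle-Hv^z,w_k\rangle+\langle-a_k,v^z\rangle+\langle-b_k,v^w\rangle.\tag{24}$$

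All four terms on the right are nonnegative, so each is at most $C\|r_k-v\|$. For the linear function

$$\ell(x)=\langle x-Mx,v\rangle=\langle Hx^z,v^w\rangle+\langle Hv^z,x^w\rangle,$$

we deduce that

$$\langle r_k,v\rangle\ge\|v\|^2+\ell(r_k),\qquad|\ell(\zeta_k)|\le C(1+\|r_k\|).\tag{25}$$

**Step 2: growth of the iterates.** Let $\mathcal L(z,w)=f(z)+\langle Hz-g,w\rangle$. For $y=(z,w)\in\mathbb D\times\mathbb K^\circ$, (10) and convexity give

$$\langle Mr_k,y_k-y\rangle\le\mathcal L(z,w_k)-\mathcal L(z_k,w).\tag{26}$$

Take $c^w=Hz-g-y'\in\mathbb S$, with $y'\in\mathbb K$, and take $c^z=q+Pz'+H^\top w+a$ as in (6). Then

$$\mathcal L(z,w_k)\le f(z)+\langle c^w,w_k\rangle,\qquad\mathcal L(z_k,w)\ge\langle c^z,z_k\rangle-O(1).$$

Using (11) and (23), we get

$$Q(\zeta_{k+1})-Q(\zeta_k)\le2\rho(\|c\|+C\|e_k\|)\|\zeta_k\|+O(\log k).$$

Also $\|\zeta_k\|=O(kR)$, so (19) with $\zeta'=0$ gives $B(\zeta_k)=O(k\log k)$. Therefore

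$$\|\zeta_k\|^2\le2\rho\sum_{j<k}(\|c\|+C\|e_j\|)\|\zeta_j\|+O(k\log k).$$

Taking running maxima shows that $G:=\limsup\|\zeta_k\|/k$ is finite. Dividing by $k^2$ then gives $G^2\le\rho\|c\|G$. By (6), the infimum of $\|c\|$ is $\|v\|$, so

$$\limsup_{k\to\infty}\|\zeta_k\|/k\le\rho\|v\|.\tag{27}$$

**Step 3: convergence in mean square.** We compare the run with its own shifts, as in the theory of nonexpansive maps [4]. For large $k$ and an integer $0\le l\le\sqrt k$, put

$$d_j=\zeta_{j+l}-\zeta_j,\qquad h_j=r_{j+l}-r_j.$$

All estimates in this step are uniform in $l$. By (18) and (19), for $j\le k$,

$$Q(d_{j+1})-Q(d_j)+\rho(2-\rho)Q(h_j)\le C(\|e_j\|+\|e_{j+l}\|)(\|d_j\|+R).\tag{28}$$

We show that, after summation, $Q$ can be replaced by the squared norm at a cost $o(k)$. First, (19) and (23) give $|B(d_j)|\le C\sqrt kR^2$.

To treat $h_j$, let $l_0=\lceil k^{1/3}\rceil$. Every quadratic form satisfies

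$$\begin{aligned}B(x_1-x_2-x_3+x_4)={}&B(x_1-x_2)+B(x_1-x_3)+B(x_4-x_2)+B(x_4-x_3)\\&-B(x_1-x_4)-B(x_2-x_3).\end{aligned}$$

Apply this to $\zeta_{j+l+l_0},\zeta_{j+l_0},\zeta_{j+l},\zeta_j$. These points lie within $C\sqrt kR$ of one another, so (19) gives $|B(d_{j+l_0}-d_j)|\le C\sqrt kR^2$.

By (11), the vector $\tilde h_j=(d_{j+l_0}-d_j)/(\rho l_0)$ has norm at most $CR$, and

$$\|\tilde h_j-h_j\|\le\sum_{i=j}^{j+l_0-1}(\omega_i+\omega_{i+l}).$$

By (23) and the Cauchy–Schwarz inequality, these bounds sum over $j\le k$ to at most $Cl_0\sqrt kR$. Consequently

$$\sum_{j\le k}|B(h_j)|\le CR^2\big(k^{3/2}l_0^{-2}+l_0\sqrt k\big)=O(k^{5/6}\log k)=o(k).$$

Summing (28) now gives, for every $i\le k$,

$$\|d_i\|^2+\rho(2-\rho)\sum_{j<i}\|h_j\|^2\le\|\zeta_l-\zeta_0\|^2+o(k)+o(\sqrt k)\max_{j\le k}\|d_j\|.\tag{29}$$

By (27), $\|\zeta_l-\zeta_0\|\le Cl$. Hence the maximum in (29) is $O(\sqrt k)$, and the last term is also $o(k)$.

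Fix $\vartheta\in(0,1)$ and let $l_1=\lfloor\vartheta\sqrt k\rfloor$. By (11),

$$r_j=\frac{\zeta_{j+l_1}-\zeta_j}{\rho l_1}-\frac1{l_1}\sum_{l<l_1}(r_{j+l}-r_j)-\frac1{l_1}\sum_{l<l_1}e_{j+l}.$$

Take root mean squares over $j<k$. By (27) and (29), the three terms contribute at most $\|v\|+o(1)$, $C\vartheta+o(1)$, and $o(1)$. Since $\vartheta$ is arbitrary,

$$\limsup_{k\to\infty}\frac1k\sum_{j<k}\|r_j\|^2\le\|v\|^2.$$

On the other hand, (11), (23), and (25) give $\sum_{j<k}\ell(r_j)=o(k)$. So the mean of $\langle r_j,v\rangle$ over $j<k$ is at least $\|v\|^2-o(1)$. Combining the two bounds,

$$\sum_{j<k}\|r_j-v\|^2=o(k).\tag{30}$$

**Step 4: convergence of the whole sequence.** The sequences

$$y_j-\rho jv,\qquad s_j+\rho jAv,\qquad r_j-v,\qquad e_j$$

also satisfy (12). On an interval $[i,i']$, let $J'$ be their value of the form in Lemma 4. Let $J$ be its value for $(y_j,s_j)$, so that $J\ge0$.

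Expand $J'-J$ using $Av=(H^\top v^w,-Hv^z)$. The terms quadratic in $v$ vanish because $\langle Hv^z,v^w\rangle=0$. For each lag $l$, the remaining sums telescope to values of the four terms in (24) at the indices $i$, $i+|l|$, $i'-|l|$, and $i'$. With $\varrho_j=\|r_j-v\|$, this gives

$$-J'\le C\sum_{|l|<i'-i}(|p_l|+|p_l'|)\big(\varrho_i+\varrho_{i+|l|}+\varrho_{i'-|l|}+\varrho_{i'}\big).$$

Insert this bound into Lemma 4(b), and average over the integers $i\in[k/2,k]$ and $i'\in(2k,3k]$. By (8), (30), and the summability of $p$ and $p'$, the right side tends to zero. Therefore

$$\sum_{j=k}^{2k}\omega_j^2\to0.$$

By (30), we can choose $i=i(k)\in[k/2,k]$ with $r_i\to v$. The first inequality in (22) then gives

$$Q(r_k)\le Q(r_i)+o(1)=\|v\|^2+o(1).$$

Since $\omega_k\to0$, the second inequality in (22) gives $\limsup\|r_k\|\le\|v\|$.

By (25), $\ell(\zeta_k)$ is now bounded. Its second differences tend to zero, so Lemma 1 gives $\ell(r_k)\to0$. Thus $\liminf\langle r_k,v\rangle\ge\|v\|^2$, and hence $r_k\to v$.

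Finally, (12) gives (14) after the normalization is undone. If $v=0$, then (10) gives (16). ∎

## Appendix C. Proof of Corollary 1

Fix $c=Hz-g-y'\in\mathbb S$. We first show that $\langle c,\Sigma_k\rangle\to+\infty$. If $v^w\ne0$, this follows from $w_k/k\to\rho v^w$ and $\langle c,v^w\rangle>0$.

Otherwise $v=0$, since either hypothesis on $f$ gives $v^z=0$. By (10), $Hz_k-g-b_k\to0$ with $b_k\in\mathbb K$. A cluster point of $(z_k)$ would be feasible, so $\|z_k\|\to\infty$.

Lemma 2 and (22) show that the partial sums of $Q(r_j)$ are bounded below. Summing (18) and (26) with $y=(z,0)$ therefore gives

$$Q(\zeta_k-y)\le O(1)+2\rho\sum_{j<k}\big(f(z)-f(z_j)\big)+2\rho\langle c,\Sigma_k\rangle.$$

The left side tends to $+\infty$ by (19), because $r_k$ is bounded and $\|\zeta_k\|\to\infty$. The sum of objective differences is bounded above, because either $f=0$ or $f(z_j)\to\infty$. Hence $\langle c,\Sigma_k\rangle\to+\infty$.

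If $c$ is orthogonal to $\overline w_1,\dots,\overline w_{i-1}$, then projecting $\Sigma_k$ onto their orthogonal complement does not change $\langle c,\Sigma_k\rangle$. It follows that $\langle c,\overline w_i\rangle\ge0$. If $c$ were orthogonal to all $p$ vectors, then $\langle c,\Sigma_k\rangle$ would be bounded along the final subsequence, a contradiction. ∎
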